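# Universal Consistency and the Limits of Pointwise Estimation in Fractile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fractile regression relates a response $Y$ to the successive conditional ranks of $d$ covariates. Sen and Chaudhuri proved consistency when the regression function is bounded and continuous and the rank transform is estimated uniformly well. We show that smoothing on nested ranks is strongly consistent in $L^q$, $1\le q<\infty$, for every distribution with $E|Y|^q<\infty$. For $d\ge2$ there is no pointwise version of this result. No estimator is consistent almost everywhere for all distributions, even if the response is binary and the covariate density is continuous and bounded away from zero.

We then assume an $\alpha$-Hölder covariate density bounded away from zero on the unit cube, a $\beta$-Hölder fractile regression function and a bounded conditional variance. For $d\geq2$ we find the minimax exponent at an interior point whenever $\alpha\ge1$ or $\beta\ge1/2$. For every $\beta$ we find the threshold in $\alpha$ above which the transform need not be known to attain the usual regression rate. Above it, under a third moment condition and continuity of the variance, we prove asymptotic normality about the true value.

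KEY WORDS: Almost everywhere convergence, asymptotic normality, minimax rate, nested ranks, Rosenblatt transform, universal consistency.

## 1 Introduction

Two populations rarely present their covariates on the same scale, and this makes their regression functions hard to compare. Mahalanobis (1960) proposed comparing mean responses at equal fractiles of a covariate. Sen and Chaudhuri, in the report *On Fractile Regression* [see also Sen and Chaudhuri (2012)], carried the idea to $d$ covariates. They replace $\mathbf X$ by the vector $R(\mathbf X)$ of its successive conditional distribution functions and study $m(t)=E\{Y\mid R(\mathbf X)=t\}$.

Their main result, Theorem 4.2 of the report, says that suitable weighted averages of the responses converge in probability to $m(t)$. It requires $m$ to be bounded and continuous, the conditional variance to be bounded, and $R$ to be estimated consistently in the supremum norm. Their Theorem 4.1 gives a normal limit about the conditional mean of the estimate. Neither theorem gives a rate of convergence to $m(t)$. Two examples show that the assumption on $R$ is a serious one.

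*Example 1:* Let $(X_1,X_2)$ be bivariate normal with positive correlation. On the quadrant beyond the largest observed coordinates, the second component of $R$ takes every value in $(0,1)$. An estimate of $R$ that uses only coordinatewise orderings is constant there, so its uniform error is at least $1/2$. Thus rank-based estimates violate the assumption even for normal covariates.

*Example 2:* Let $X_1$ be uniform and $m(u)=u_2$. Given $X_1$, let $X_2$ have distribution function $s\pm\psi(s)$ on $[0,1]$, where $\psi$ is a small smooth bump. Suppose that the sign was drawn at random on each of many short intervals of values of $X_1$. Until two observations fall in one interval, the sample cannot be told apart from one with independent covariates and fractile regression function $u_2+\psi(u_2)\psi'(u_2)$. Dependence that the sample cannot resolve therefore changes the target.

In this paper we determine what survives when the assumptions are removed. Consistency in $L^q$ holds for every distribution with $E|Y|^q<\infty$. For $d\ge2$, pointwise consistency cannot be rescued by any estimator, even if a null set of points is excepted. This separates fractile regression from ordinary regression, where kernel estimates are consistent almost everywhere whatever the covariate distribution [Devroye (1981)]. We then show how much smoothness restores pointwise estimation, through minimax rates and a central limit theorem about $m(t)$. We treat only the transform $R$, and not the geometric transform that the report also considers.

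The case $d=1$ was studied by Parthasarathy and Bhattacharya (1961) and Sen (2005). Nested ranking goes back to Mahalanobis and to Bhattacharya (1963), and our conditions on weights follow Stone (1977). Irons et al. (2022) estimate $R$ under smoothness assumptions. Schärer and Trutschnig (2026) estimate bivariate conditional distributions from ranks when the copula has a continuous Markov kernel. Mammen, Rothe and Schienle (2012) analyze plug-in regression on generated covariates. Wu et al. (2026) give debiased estimators when the covariate is an estimated conditional mean, and leave minimax lower bounds open. To our knowledge, none of the four theorems below is contained in this literature. Borrowed techniques are credited where they are used.

Section 2 defines the fractile regression function of an arbitrary distribution, and Section 3 describes two estimators. Section 4 states the results, and Section 5 returns to the examples. Section 6, the Appendix, contains the conditions on the weights and all proofs.

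## 2 The fractile regression function of an arbitrary distribution

Write $x_{<j}=(x_1,\dots,x_{j-1})$, and let $F_j(\cdot\mid x_{<j})$ be the conditional distribution function of $X_j$ given $\mathbf X_{<j}=x_{<j}$. The transform of Rosenblatt (1952) and the associated quantile map are
$$R_j(x)=F_j(x_j\mid x_{<j}),\qquad G_j(u)=F_j^{-1}\big(u_j\mid G_{<j}(u)\big),\qquad u\in(0,1)^d,$$
with left-continuous inverses. If $U$ is uniform on the cube, then $G(U)$ has the law of $\mathbf X$, whatever that law is [see Beiglböck, Pammer and Posch (2023)]. Put $g(x)=E(Y\mid\mathbf X=x)$ and define
$$m(u)=g(G(u)).$$
If $\mathbf X$ has a density, then $R(G(u))=u$ almost everywhere, and $m$ is the function of Sen and Chaudhuri. The definition also covers discrete and singular covariates. We use the continuous version of $m$ when there is one.

We write $|\cdot|$ for the maximum norm of a vector or matrix, and for the sum of the entries of a multi-index. The Hölder norm $\|\cdot\|_\alpha$ is the largest of the suprema of the derivatives of order less than $\alpha$ and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder constants of those of order $\lceil\alpha\rceil-1$. For $\alpha,\beta>0$ and $L\ge2$, let $\mathcal P(\alpha,\beta,L)$ consist of the laws for which $\mathbf X$ has a density $f$ on $[0,1]^d$ and
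$$f\ge1/L,\qquad\|f\|_\alpha\le L,\qquad\|m\|_\beta\le L,\qquad\operatorname{Var}(Y\mid\mathbf X)\le L.$$
For $d\ge2$ we put $p=d-1$ and write $x=(z,s)$, $\mathbf X=(Z,X_d)$ and $t=(t',t_d)$.

## 3 Smooth estimation from ranks and from moments

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$.

### 3.1 Weights based on nested ranks

Take integers $k=k_n\to\infty$ with $k^d\le n$, and keep the first $k^d\lfloor n/k^d\rfloor$ observations. Sort them by the first covariate and cut them into $k$ groups of equal size. Sort each group by the second covariate and cut it into $k$ equal groups, and continue through all $d$ covariates. Ties are broken by index.

The final groups correspond to the $k^d$ cubes of side $1/k$ in $[0,1]^d$. The *nested rank* $\widehat U_i$ is the centre of the cube of observation $i$. We consider
$$\widehat m_n(t)=\sum_iW_{n,i}(t)Y_i,\tag{1}$$
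where the weights may depend on the covariates but not on the responses.

### 3.2 A corrected local polynomial estimate

The second estimator is designed for $\mathcal P(\alpha,\beta,L)$, with $d\ge2$, known $\alpha,\beta,L$ and a fixed $t\in(0,1)^d$. An estimate of $R$ is used only to choose weights. The local polynomial remains a polynomial in the true $R$, whose weighted moments are estimated separately.

Set aside blocks $0,1,\dots,Q$ of $n_0$ observations each, where $Q=1+\lceil\beta\rceil^2$. The other observations form the main sample. Let $D_j(x)$ be the density of $\mathbf X_{<j}$ at $x_{<j}$, with $D_1=1$, and put $M_j=D_j(R_j-t_j)$. Let $\widetilde Z$ be $Z$ with coordinates $j,\dots,p$ replaced by independent uniform variables. The random measures
$$\delta_{\mathbf X},\qquad\delta_{\widetilde Z}(dz)\,ds,\qquad(\mathbf 1\{X_j\le x_j\}-t_j)\,\delta_{\widetilde Z}(dz)\,ds\tag{2}$$
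have means $f\,dx$, $D_j\,dx$ and $M_j\,dx$. Their averages over a block are denoted by $\widehat f,\widehat D_j,\widehat M_j$.

Let $H$ be a Lipschitz kernel on $\mathbb R^p$, supported in $[-1,1]^p$, with integral one and vanishing moments of positive order less than $\alpha$. Let $H_h$ denote convolution in $z$ with $h^{-p}H(\cdot/h)$. From block 0, with $h=(\log n_0/n_0)^{1/(2\alpha+p)}$, compute
$$\check D_j=\max(H_h\widehat D_j,1/L),\qquad\check R_j=t_j+H_h\widehat M_j/\check D_j.$$

Below, $\mu$ and $\nu$ range over multi-indices of order less than $\beta$. Choose Lipschitz functions $K_\mu$ supported in $[-1,1]^d$ with $\int K_\mu(v)v^\nu dv=\mathbf 1\{\mu=\nu\}$. Let $\Omega=\prod_j[t_j/(2L^2),\,1-(1-t_j)/(2L^2)]$. For a bandwidth $b$ put
$$w_\mu=b^{-d}K_\mu\{(\check R-t)/b\}\mathbf 1_\Omega,\qquad A_{\mu\nu}=\int w_\mu(R-t)^\nu f\,dx.$$
Let $V_\mu$ and $\widehat A_{\mu0}$ be the averages of $Y_iw_\mu(\mathbf X_i)$ and $w_\mu(\mathbf X_i)$ over the main sample.

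For $\nu\ne0$, replace each $R_j-t_j$ in $A_{\mu\nu}$ by
$$\frac{M_j}{\check D_j}\sum_{0\le l<\beta}(1-D_j/\check D_j)^l\tag{3}$$
and multiply out. The result is a fixed number of terms $\Theta=\int a\,f_1\cdots f_N\,dx$ with $2\le N\le Q$. Here $f_1=f$, every other factor is some $D_j$ or $M_j$, and at least one is an $M_j$. The function $a$ is known from block 0.

Choose a bandwidth $h_0$ and an integer $J\ge0$. Put $\Pi_l=H_{2^{-l}h_0}$, $\Pi_{-1}=0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$. Expand each factor as $\sum_{l\geq0}\Delta_lf_j$, and group the products according to the first index $i$ with the largest level. This gives $\Theta=\sum_i\sum_\ell\Theta_{i,\ell}$, where $\ell=(\ell_j)_{j\ne i}$ and
$$\Theta_{i,\ell}=\int a\,(f_i-\Pi_{\lambda-1}f_i)\prod_{j\ne i}\Delta_{\ell_j}f_j\,dx,\qquad\lambda=\max_{j\neq i}\big(\ell_j+\mathbf 1\{j<i\}\big).\tag{4}$$

Replace each $f_j$ in (4) by its average $\widehat f_j$ from block $j$. Only factor $i$ is then a measure in $z$, and only factor 1 is singular in $s$. Hence the product is well defined, and it is unbiased by Fubini's theorem. Let $\widehat\Theta$ be the sum of these estimates over all $i$ and over those $\ell$ for which either

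- $|\ell|\le3J/4$, or
- $|\ell|\le J$ and $\ell$ has exactly one nonzero entry.

Truncations of this kind were used for integral functionals by Kerkyacharian and Picard (1996) and Robins et al. (2008).

Summing the $\widehat\Theta$'s gives $\widehat A_{\mu\nu}$. Finally, let $\widehat c$ minimize $|V-\widehat Ac|$ over $|c|\le2L$, and set $\widetilde m_n(t)=\widehat c_0$.

## 4 Asymptotic properties of the estimates

The first theorem assumes nothing about the distribution beyond the moment needed to state it.

**Theorem 4.1** *Let $d\ge1$ and $1\le q<\infty$, and let the weights in (1) satisfy conditions (U1) and (U2) of the Appendix. For every distribution of $(\mathbf X,Y)$ with $E|Y|^q<\infty$,*
$$\int_{(0,1)^d}|\widehat m_n(t)-m(t)|^q\,dt\longrightarrow0\quad\text{almost surely}.$$

The conditions hold for the group means of Mahalanobis if $n/k^d\to\infty$. They also hold for Nadaraya–Watson weights proportional to $K\{(\widehat U_i-t)/b\}$ if $b\to0$ and $kb\to\infty$. Here $K$ may be Gaussian, or any bounded nonnegative kernel with compact support that is bounded away from zero near the origin. Indeed, the nested ranks fill a grid, so the normalizing sum is at least a constant times $nb^d$ at every $t$, and both conditions follow. With $k=\lfloor n^{1/d}\rfloor$ the requirements are the usual ones, $b\to0$ and $nb^d\to\infty$.

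The next theorem shows that the integral in Theorem 4.1 cannot be removed. An estimator now means any sequence of jointly measurable functions of $t$ and the sample. It is *consistent in measure* if $\int P\{|\widehat m_n(t)-m(t)|>\epsilon\}dt\to0$ for each $\epsilon>0$. Let $\mathcal C$ be the class of laws with $Y=\pm1$ and a covariate density on $[0,1]^d$ with values in $[1/2,2]$.

**Theorem 4.2** *Let $d\ge2$.*

*(a) Suppose that an estimator is consistent in measure for every law in $\mathcal C$ with a continuous covariate density. Then there is such a law under which, for almost every $t$, $\widehat m_n(t)$ has no limit in probability. Consequently, no estimator is consistent at almost every $t$ for all these laws.*

*(b) Fix $t\in(0,1)^d$. No estimator is consistent at $t$ for every law in $\mathcal C$ with an infinitely differentiable $m$.*

By (a), the continuity of $m$ cannot be dropped from the theorem of Sen and Chaudhuri, even at the price of a null set. By (b), no smoothness of $m$ can replace their assumption on the transform.

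We turn to rates. For $d\ge2$ and fixed $t\in(0,1)^d$, let
$$r_n=\inf_{\widehat m}\ \sup_{\mathcal P(\alpha,\beta,L)}\big[E\{\widehat m(t)-m(t)\}^2\big]^{1/2}.$$
Put $\kappa=\max(\kappa_1,\kappa_2,\kappa_3)$, where
$$\kappa_1=2\beta+d,\qquad\kappa_2=2+\frac p\alpha,\qquad\kappa_3=\beta+\frac d2+\frac{p\beta}{4\alpha}.$$
The letters $c$ and $C$ denote positive constants that do not depend on $n$.

**Theorem 4.3** *Let $d\ge2$, $\alpha,\beta>0$ and $L\ge2$. The following hold for all large $n$.*

*(a) If $\kappa>\kappa_2$, then $cn^{-\beta/\kappa}\le r_n\le Cn^{-\beta/\kappa}$.*

*(b) If $\kappa=\kappa_2$, then $r_n\le C(\log n/n)^{\beta/\kappa}$. If also $\alpha\ge1$ or $\beta\ge1/2$, then $r_n\ge cn^{-\beta/\kappa}(\log n)^{-3\beta}$.*

*The upper bounds are attained by $\widetilde m_n(t)$.*

With $R$ known the rate is $n^{-\beta/(2\beta+d)}$ [Stone (1980)]. By Theorem 4.3 it remains attainable with $R$ unknown if
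$$\alpha>\alpha_*=\max\Big\{\frac{d-1}{2\beta+d-2},\ \frac{(d-1)\beta}{4\beta+2d}\Big\},$$
and it is missed by a power of $n$ if $\alpha<\alpha_*$.

When both $\alpha<1$ and $\beta<1/2$, we have not determined the exact exponent. The statement about $\alpha_*$ still holds there. The class contains $\mathcal P(1,\beta,L)$, for which $\kappa=d+1>\kappa_1$.

Above the threshold, estimating $R$ does not affect the limit distribution either.

**Theorem 4.4** *Let $d\ge2$ and $\alpha>\alpha_*$, and let the law belong to $\mathcal P(\alpha,\beta,L)$. Suppose that $E(|Y|^3\mid\mathbf X)$ is bounded and that $v(u)=\operatorname{Var}\{Y\mid R(\mathbf X)=u\}$ is continuous at $t$. Take $b=n^{-1/\kappa_1}/\log n$, $n_0=\lfloor n/\log n\rfloor$, $J=0$ and $h_0=n^{-\gamma}$, where $\beta/(2\alpha\kappa_1)<\gamma<1/p$. Then*
$$\sqrt{nb^d}\,\{\widetilde m_n(t)-m(t)\}\xrightarrow{d}N\Big(0,\ v(t)\int K_0^2\Big).$$

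The interval for $\gamma$ is nonempty because $\kappa_3<\kappa_1$. The limit is that of the kernel estimate computed from the true fractiles.

## 5 The examples revisited

*Example 1:* The Nadaraya–Watson estimate on nested ranks is strongly consistent in $L^q$ whenever $E|Y|^q<\infty$. It is unchanged by strictly increasing transformations of the covariates. Consistency also holds if the covariates are rounded, or if one is a function of the other, with $m$ defined as in Section 2.

*Example 2:* The hidden oscillation in this example is the mechanism behind Theorem 4.2. A Hölder bound on the density limits its amplitude, and its remaining second-order effect accounts for $\kappa_3$. All three exponents occur when $d=2$ and $\beta=3$:

| Smoothness of the density | Minimax rate |
|---|---|
| $\alpha\ge3/16$ | $n^{-3/8}$ |
| $1/8<\alpha<3/16$ | $n^{-12\alpha/(16\alpha+3)}$ |
| $\alpha\le1/8$ | $n^{-3\alpha/(2\alpha+1)}$, up to logarithms |

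For $\beta=2$ we have $\alpha_*=(d-1)/(d+2)$, so a Lipschitz density suffices in every dimension. By comparison, a bound of first order in the error $n^{-1/\kappa_2}$ of the estimated transform would require $\alpha\ge2(d-1)/d$.

## 6 Appendix

The weights in Theorem 4.1 are required to satisfy the following conditions almost surely.

(U1) For a constant $C_0$, we have $\sum_i|W_{n,i}(t)|\le C_0$ for all $t$, and $n\int|W_{n,i}(t)|dt\le C_0$ for all $i$.

(U2) For every $\epsilon>0$,
$$\int\Big\{\Big|\sum_iW_{n,i}(t)-1\Big|+\sum_i|W_{n,i}(t)|\mathbf 1\{|\widehat U_i-t|>\epsilon\}+\sum_iW_{n,i}^2(t)\Big\}dt\to0.$$

**Proof of Theorem 4.1** At least $n/2$ observations are kept, and we write $n$ for their number. A continuous strictly increasing change of each coordinate alters neither the ranks nor $m$, so we may assume $\mathbf X\in(0,1)^d$. Divide each grid cube into parts of volume $1/n$, one for each observation in its group. Let $\pi(u)$ be the observation assigned to $u$, and put $G^n(u)=\mathbf X_{\pi(u)}$.

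*Step 1: a transfer principle.* Suppose that $G^n_{\le j}\to G_{\le j}$ in $L^1$ almost surely. Let $\Lambda$ be a Borel map into a separable Banach space with $E\|\Lambda(\mathbf X_{\le j})\|^q<\infty$. Then
$$\Lambda(G^n_{\le j})\to\Lambda(G_{\le j})\quad\text{in }L^q\text{ almost surely}.\tag{5}$$
This is clear for bounded Lipschitz maps $\Lambda_0$, which are dense in $L^q$ of the law of $\mathbf X_{\le j}$. The general case follows from the strong law, because
$$\int\|(\Lambda-\Lambda_0)(G^n_{\le j})\|^qdu=\frac1n\sum_i\|(\Lambda-\Lambda_0)(\mathbf X_{i,\le j})\|^q.$$

*Step 2: $G^n\to G$ in $L^1$ almost surely.* Assume this for the coordinates before $j$, and put $\Lambda(x_{<j})=F_j(\cdot\mid x_{<j})\in L^1[0,1]$. After $j-1$ rounds of sorting there are $k^{j-1}$ groups, each of size $n/k^{j-1}\ge k$. Each corresponds to a slab of the cube. Let $\widehat F_u$ be the empirical distribution function of the $j$th covariate in the group whose slab contains $u$. Let $E_k$ denote averaging over slabs.

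Both $G^n_j(u)$ and $\widehat F_u^{-1}(u_j)$ are values from subgroup $\lceil ku_j\rceil$. The ranges of the $k$ subgroups add up to at most one. Also, the $L^1$ distance between two quantile functions equals that between their distribution functions. Hence
$$\int|G^n_j-G_j|\,du\le\frac1k+\int\|\widehat F_u-E_k\Lambda(G^n_{<j})\|_1du+\int\|E_k\Lambda(G^n_{<j})-\Lambda(G_{<j})\|_1du.$$

The last integral tends to zero by (5), since $E_k$ is an $L^1$ contraction that converges strongly to the identity. For the first integral, condition on all the $\mathbf X_{i,<j}$. The groups are then fixed, the $X_{ij}$ are independent, and $E_k\Lambda(G^n_{<j})$ is the mean of $\widehat F_u$. The integral has mean at most $k^{-1/2}$, and it changes by at most $1/n$ when one $X_{ij}$ changes. The bounded differences inequality and the Borel–Cantelli lemma show that it tends to zero almost surely. This completes the induction.

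*Step 3: the estimate.* For a vector $y$ write $Wy=\sum_iW_{n,i}y_i$. By Jensen's inequality and (U1),
$$\|Wy\|_q^q\le C_0^q\,n^{-1}\sum_i|y_i|^q.\tag{6}$$
Let $m_0$ be continuous on the closed cube. By (5) applied to $g$,
$$\frac1n\sum_i|g(\mathbf X_i)-m_0(\widehat U_i)|^q=\int|g(G^n(u))-m_0(\widehat U_{\pi(u)})|^qdu\to\|m-m_0\|_q^q.$$
Conditions (U1) and (U2) give $Wm_0(\widehat U)\to m_0$ in $L^q$. By (6), therefore, $\limsup\|Wg(\mathbf X)-m\|_q\le(C_0+1)\|m-m_0\|_q$. The right side can be made arbitrarily small.

It remains to treat $W\{Y-g(\mathbf X)\}$. By truncation, (6) and the strong law, we may assume that $Y$ is bounded. Given the covariates, the $L^1$ norm of this function has mean at most $C(\int\sum_iW_{n,i}^2)^{1/2}\to0$. It has bounded differences $C/n$ by (U1), so it tends to zero almost surely. The function is bounded, so its $L^q$ norm does too. □

For the negative results, let $P[F,m]$ denote the following law. The vector $Z$ is uniform on $[0,1]^p$. Given $Z=z$, the variable $X_d$ has distribution function $F(z,\cdot)$ on $[0,1]$, with positive density $f=\partial_sF$. Finally, $Y=\pm1$ has conditional mean $m(Z,F(Z,X_d))$, where $|m|\le1$. The fractile regression function of this law is $m$.

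Let $\omega$ be a two-valued random variable with mean zero. Let $\psi$ be smooth with compact support in $(0,1)$ and $|\omega\psi'|<1$. Let $\zeta:[0,1]\to[0,1]$ be continuous. Define
$$(\mathcal Am)(z,s)=E\big[\{1+\omega\zeta(z_1)\psi'(s)\}\,m\big(z,\,s+\omega\zeta(z_1)\psi(s)\big)\big].$$
This operator preserves the bound $|m|\le1$. By a change of variables it is a contraction in $L^1$.

**Lemma 6.1** *For every $n$ and $\epsilon>0$, the law $P[F,\mathcal Am]^n$ is within $\epsilon$ in total variation of a finite mixture of laws $P[F_\vartheta,m]^n$. Here $F_\vartheta=F+\vartheta(z_1)\zeta(z_1)\psi(F)$, and $\vartheta$ is continuous with $|\vartheta|\le\max|\omega|$.*

**Proof** Cut $[0,1]$ into $M$ equal intervals, and let $\vartheta$ equal independent copies of $\omega$ on them. Condition on the $Z_i$. Except with probability $n^2/M$, their first coordinates lie in different intervals. Under the mixture the pairs $(X_{id},Y_i)$ are then independent, with densities
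$$\tfrac12E\big[\partial_sF_\vartheta\,\{1+y\,m(z,F_\vartheta)\}\big]=\tfrac12f\,\{1+y\,(\mathcal Am)(z,F)\}.$$
Take $M>2n^2/\epsilon$, and make $\vartheta$ continuous by changing it on a set of measure less than $\epsilon/(2n)$. □

**Proof of Theorem 4.2** (a) We use Lemma 6.1 to move a thin periodic set across the whole cube, as it appears at successive sample sizes. The device is related to counterexamples on almost everywhere convergence of translates [see Bourgain (1988)].

We maintain a current law $P[F,m]$ in $\mathcal C$ with a continuous density. We also maintain a finite list of triples $(n,B,e)$ with increasing $n$, where $B\subset(0,1)^d$ and $e=\pm1$. The *cost* of a law $P$ is
$$\sum_{(n,B,e)}\int_BP^n\{|\widehat m_n(t)-e|>1/2\}\,dt.$$
It is a linear function of the law of the largest sample on the list, and is continuous in total variation. We keep the cost of the current law strictly below one. Start with $F=s$, $m=0$ and the empty list.

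In round $j=1,2,\dots$, put $e=(-1)^j$. Choose an integer $N\ge2^{j+2}$ and a function $\psi$ equal to one on $[1/N,1-1/N]$. Then choose $\tau\le N^{-2}$ with $1/\tau$ an integer. Take $\zeta=1$. Let $\omega=\tau/N$ with probability $1-1/N$, and $\omega=\tau/N-\tau$ otherwise. Thus $\omega$ has mean zero but is constant modulo $\tau$.

The sets
$$E_l=\{u:\ u_d+l\tau/N\in[0,\tau/N)+\tau\mathbb Z\},\qquad l=1,\dots,N,$$
partition the cube into parts of volume $1/N$. Let $m^*=e$ on $E_N$ and $m^*=m$ elsewhere. Where $\psi=1$, each application of $\mathcal A$ shifts the last argument by at most $\tau$, and by exactly $\tau/N$ modulo $\tau$. Since $N\tau\le1/N$,
$$\mathcal A^lm^*=e\quad\text{on }B_l=E_l\cap\{2/N\le u_d\le1-2/N\},\qquad l=1,\dots,N.\tag{7}$$

By contraction,
$$\|\mathcal A^Nm^*-m\|_1\le2/N+N\|\mathcal Am-m\|_1.$$
The last norm tends to zero with $\tau$. This is clear for continuous $m$ and follows in general by approximation. Moreover, the total variation distance between $P[F,m]$ and $P[F,m']$ is $\|m-m'\|_1/2$. Taking $N$ large and then $\tau$ small, we can therefore replace the current law by $P[F,\mathcal A^Nm^*]$ and keep the cost below one.

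Now perform two operations for each of $l=N,N-1,\dots,1$. The current law at that point is $P[F,\mathcal A^lm^*]$.

1. By (7) and consistency in measure, we can add a triple $(n,B_l,e)$ with $n$ so large that the cost stays below one.
2. By Lemma 6.1, some mixture of laws $P[F_\vartheta,\mathcal A^{l-1}m^*]$ has average cost below one. Make a member with cost below one the current law.

The round ends with fractile regression function $m^*$. We take $\tau$ small enough that the round multiplies the density by a continuous factor between $\exp(-2^{-j-1})$ and $\exp(2^{-j-1})$.

The densities thus stay in $[1/2,2]$ and converge uniformly. The functions $m$ at the ends of the rounds converge in $L^1$, because round $j$ changes $m$ on a set of volume at most $2^{-j-2}$. Approximating the limit of these functions by continuous ones shows that the laws converge in total variation to $P=P[F_\infty,m_\infty]$. This law is in $\mathcal C$ and has a continuous density.

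Every finite part of the list has cost at most one under $P$. Hence, for almost every $t$,
$$\sum_{(n,B,e)}\mathbf 1_B(t)\,P^n\{|\widehat m_n(t)-e|>1/2\}<\infty.$$
Each $t\in(0,1)^d$ belongs to one of the sets $B_l$ in every sufficiently late round. So, for almost every $t$, the estimate lies in $[1/2,3/2]$ with probability tending to one along one subsequence, and in $[-3/2,-1/2]$ along another. The last assertion of (a) follows because almost everywhere consistency implies consistency in measure.

(b) Suppose that such an estimator exists. Take $\omega=\pm1$, and take $\psi$ with $|\psi'|\le1/2$ and $\gamma=|\psi(t_d)\psi'(t_d)|/2>0$. Put $m_0(u)=u_d$.

Suppose that the current $F$ is $s+S(z_1)\psi(s)$, where $|S|\le1$ and $S=0$ on an open interval $I\ni t_1$. We begin with $S=0$. Choose a smooth $\zeta$ supported in $I$ with $\zeta(t_1)=1$. Then $\mathcal Am_0(u)=u_d+\zeta(u_1)^2\psi(u_d)\psi'(u_d)$ is smooth. Hence, for some $n$ larger than all those used before, the event $\{|\widehat m_n(t)-t_d|>\gamma\}$ has probability above $0.9$ under $P[F,\mathcal Am_0]$.

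By Lemma 6.1, this event has probability above $0.8$ under some $P[F_\vartheta,m_0]$, and $F_\vartheta=s+(S+\vartheta\zeta)\psi(s)$. Replace $S$ by $S+\vartheta\zeta$. Reset it to zero on an interval $I'\subset I$ about $t_1$ of length at most $1/(10n)$, and repeat with $I'$.

The intervals shrink to $t_1$, so the construction defines a law in $\mathcal C$ with $m=m_0$. All changes after a given stage are confined to its interval $I'$. The event of that stage therefore keeps probability above $0.7$. This contradicts consistency at the limiting law. □

We next prepare for the upper bounds. Put $e_n=(\log n_0/n_0)^{1/\kappa_2}$. The functions $f,D_j,M_j$ have bounded $\alpha$-Hölder norms in $z$, uniformly in $s$. Thus $H_h$ has bias $O(h^\alpha)$ on $\Omega$ for small $h$. Bernstein's inequality on a grid of polynomial size gives, with probability $1-O(1/n)$,
$$\sup_\Omega\big(|\check D_j-D_j|+|\check R-R|\big)\le Ce_n.\tag{8}$$
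To pass from the grid to $\Omega$, use the Lipschitz property of $H$ and the monotonicity of $\mathbf 1\{X_d\le s\}$, treating the positive and negative parts of $H$ separately. We condition on a block 0 satisfying (8), and suppose that $b$ and $e_n/b$ are below a small constant.

Let $T=\{x:|R(x)-t|\le2b\}$. All conditional densities lie between $L^{-2}$ and $L^2$, and $R(\mathbf X)$ is uniform. It follows that $T\subset\Omega$, that its sections $T_z$ have length at most $Cb$, and that its projection on $z$ has volume at most $Cb^p$. With $w_\mu^0=b^{-d}K_\mu\{(R-t)/b\}$, we obtain
$$|w_\mu-w^0_\mu|\le C(e_n/b)\,b^{-d}\mathbf 1_T,\qquad b^{-|\nu|}A_{\mu\nu}=\mathbf 1\{\mu=\nu\}+O(e_n/b).\tag{9}$$
In particular, each function $a$ in (4) satisfies $|a|\le Cb^{-d}\mathbf 1_T$.

**Lemma 6.2** *Suppose that $h_0$ is small, $h_0\le2^{-J}$ and $\rho=(n_0h_0^p)^{-1}\le1$. Put $\epsilon_0=b+h_0^{2\alpha}+\rho$. Then, for $\nu\ne0$,*
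$$E(\widehat A_{\mu\nu}-A_{\mu\nu})^2\le C\Big\{b^{2\beta}+(2^{-J}h_0)^{4\alpha}+\frac{\epsilon_0\,2^{pJ}}{n_0b^d}\Big\}.$$

**Proof** The error in (3) is $(R_j-t_j)(1-D_j/\check D_j)^{\lceil\beta\rceil}=O(b^\beta)$. It thus suffices to treat one form $\Theta$.

*Bias.* If $\ell$ has $r\ge1$ nonzero entries, then $\lambda\ge\max_j\ell_j$ gives
$$|\Theta_{i,\ell}|\le Ch_0^{\alpha(r+1)}2^{-\alpha(|\ell|+\max_j\ell_j)}.$$
The omitted terms with $r=1$ sum to $O(h_0^{2\alpha}2^{-2\alpha J})$. The same bound holds for $r=2$, because $h_0^\alpha\le2^{-\alpha J}$ and $\sum_{|\ell|>3J/4}2^{-3\alpha|\ell|/2}\le C2^{-\alpha J}$. For $r\ge3$ it follows from $h_0^{2\alpha}\le2^{-2\alpha J}$.

*Variance.* We claim that
$$\operatorname{Var}\widehat\Theta_{i,\ell}\le C\epsilon_0\,2^{p|\ell|}/(n_0b^d).\tag{10}$$
Replace the independent factors by their means one at a time, beginning with factor $i$. The successive differences are orthogonal. The difference at factor $j$ has second moment at most $n_0^{-1}E\Gamma_j^2$. Here $\Gamma_j$ is the current form, with $\widehat f_j$ replaced by a single measure from (2).

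In $\Gamma_j$, that measure is convolved in $z$ with a signed measure of bounded total variation. Every other factor is either deterministic or smoothed. Set $\ell_i=0$ for convenience. At each point of $T$, a factor with index $j'\ne1,j$ has second moment at most $C2^{p\ell_{j'}}$. For a factor of type $M$ this improves to $C\epsilon_02^{p\ell_{j'}}$, since its mean is $O(b+h_0^\alpha)$ and its variance is $O(\rho2^{p\ell_{j'}})$. Let $\Xi$ be the product of the factors with index other than $1$ and $j$.

If $j=1$, then $\Gamma_1$ is a convolution of $a\Xi$ evaluated at $\mathbf X$. The product $\Xi$ contains a factor of type $M$, and so
$$E\Gamma_1^2\le C\int a^2E\Xi^2\,dx\le Cb^{-d}\epsilon_02^{p|\ell|}.$$

If $j\ne1$, regard the first factor as a measure $\phi(z,ds)$. Then $|\Gamma_j|$ is bounded by a convolution of $\Phi(z)=\int|a\Xi|\,|\phi|(z,ds)$, evaluated at an independent point $\widetilde Z$ with bounded density. Whether $\phi$ is deterministic or a kernel average,
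$$E\{|\phi|(z,T_z)\}^2\le C(b^2+b\rho2^{p\ell_1}).$$
The Cauchy–Schwarz inequality and the independence of $\phi$ and $\Xi$ give
$$E\Gamma_j^2\le C\int E\Phi^2dz\le Cb^{p-2d}(b^2+b\rho2^{p\ell_1})2^{p(|\ell|-\ell_1)}\le Cb^{-d}\epsilon_02^{p|\ell|}.$$

This proves (10). The sum of $2^{p|\ell|/2}$ over the retained indices is at most $C2^{pJ/2}$, so Minkowski's inequality finishes the proof. □

**Proof of Theorem 4.3: upper bounds** Take $n_0=\lfloor n/(Q+2)\rfloor$ and $h_0=n_0^{-1/p}$. Put $b=n^{-1/\kappa}$ in case (a). In case (b) put $b=C_1(\log n/n)^{1/\kappa}$, with $C_1$ large enough to make $e_n/b$ small. Let $J\ge0$ be the least integer with $(2^{-J}h_0)^{2\alpha}\le b^\beta$. Then
$$2^{pJ}\le C\max\{1,\ (nb^{p\beta/(2\alpha)})^{-1}\}\le Cnb^{2\beta+d},$$
because $nb^{\kappa_1}\ge1$ and $n^2b^{2\kappa_3}\ge1$. In particular $h_0\le2^{-J}$ for large $n$. Lemma 6.2 bounds the mean squared errors in the columns $\nu\neq0$ by $Cb^{2\beta}$. The entries $\widehat A_{\mu0}$ are unbiased, with variance at most $C/(nb^d)\le Cb^{2\beta}$.

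Let $c^*_\nu=\partial^\nu m(t)/\nu!$. Taylor's theorem on $T$ gives $EV=Ac^*+O(b^\beta)$, and the entries of $V$ have variance $O(1/(nb^d))$. By (9) and the definition of $\widehat c$,
$$|\widehat c_0-m(t)|\le2|A(\widehat c-c^*)|\le4|V-Ac^*|+C|\widehat A-A|.$$
The mean squared error is therefore $O(b^{2\beta})$. The failure of (8) adds only $O(1/n)$, since $\widehat c$ is bounded. □

**Proof of Theorem 4.3: lower bounds** By Le Cam's method, it suffices to give two mixtures of sampling laws at total variation distance at most $1/2$, with $m(t)$ constant under each. The difference between the two values then bounds $r_n$ from below, up to a constant.

Let $\chi(v)=\exp\{1-1/(1-v^2)\}$ on $(-1,1)$, extended by zero. Its derivatives satisfy the standard bound $|\chi^{(l)}|\le C^{l+1}l^{2l}$. For a vector argument, take the product over coordinates. Let $\psi$ be smooth, symmetric about $t_d$ and compactly supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ near $t_d$.

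Let $\eta\ge0$ be smooth and supported in $[-1,1]^p$, with $\sum_{\iota\in\mathbb Z^p}\eta(v-\iota)=1$. For independent $\xi_\iota$ with density proportional to $\chi$, put
$$S(z)=\sum_\iota\xi_\iota\,\eta(z/h-\iota).$$
Then $|S|\le1$, $ES=0$, and $v_h(z)=ES(z)^2$ is bounded away from zero. Derivatives of $S$ and $v_h$ of order $l$ are $O(h^{-l})$.

Join two observations if $|Z_i-Z_j|\le2h$. Different components of this graph involve disjoint sets of $\xi$'s. Suppose that the observations are retained independently, each with probability at most $\varrho$ given its $Z_i$. Counting spanning trees shows that the expected number of connected sets consisting of a given point and $k-1$ other retained points is at most
$$\binom{n-1}{k-1}k^{k-2}\{\varrho(4h)^p\}^{k-1}\le(Cn\varrho h^p)^{k-1}.\tag{11}$$
Decompositions of this kind were used by Shen et al. (2020).

*The exponent $\kappa_1$.* Take $b=n^{-1/\kappa_1}$, and compare $P[s,0]$ with $P[s,cb^\beta\chi((u-t)/b)]$. The chi-square divergence per observation is at most $Cc^2/n$. For small $c$ this gives $r_n\ge c'n^{-\beta/\kappa_1}$.

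*The exponent $\kappa_3$.* We match the laws of single observations, as in Robins et al. (2009) and Kennedy et al. (2024). Only the case $\kappa_3>\max(\kappa_1,\kappa_2)$ is needed. Put
$$b=n^{-1/\kappa_3},\qquad h=b^{\beta/(2\alpha)},\qquad\delta=ch^\alpha.$$
Since $p\beta/(2\alpha)=2\kappa_3-\kappa_1>\kappa_3>\max(p,p/\alpha)$, we have $nh^p\to0$, $h\le b$, $\beta>2$ and $\delta\le b$.

Choose a smooth $\varphi$ supported in $[-1,1]^d$, with $\varphi(0)=1$ and $\int\varphi\,dv_d=0$. Put
$$\bar\varphi(z,s)=E\varphi\Big(\frac{z-t'}b,\frac{s+\delta S(z)-t_d}b\Big).$$
This function vanishes outside $W=\{|x-t|\le2b\}$ and has integral zero in $s$. Let $\Psi=\psi$ outside $W$. On $W$ let
$$\Psi(z,s)=\Big\{1+\frac2{v_h(z)}\int_0^s\bar\varphi(z,s')ds'\Big\}^{1/2}.$$
Then $\Psi$ is smooth, and $\Psi\partial_s\Psi=\psi\psi'+\bar\varphi/v_h$. Derivatives of $\partial_s\Psi$ of order $l$ are $O(h^{-l})$.

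Consider the random laws $P[F^0,m^0]$ and $P[F^1,m^1]$, where
$$F^0=s+\delta S\Psi,\qquad m^0=\frac{u_d}2,\qquad F^1=s+\delta S\psi,\qquad m^1=\frac{u_d+\delta^2\varphi((u-t)/b)}2.$$
For small $c$ they belong to $\mathcal P(\alpha,\beta,L)$. Their values of $m(t)$ differ by $c^2b^\beta/2$.

For $j=0,1$ we have $E\partial_sF^j=1$ and
$$2E\{\partial_sF^j\,m^j(z,F^j)\}=s+\delta^2v_h\psi\psi'+\delta^2\bar\varphi.$$
Thus the conditional densities $q^j$ of $(X_d,Y)$ given $Z$ have a common mean $\bar q$. They are bounded above and away from zero, satisfy $q^j-\bar q=O(\delta)$, and coincide outside $W$.

Condition on all the $Z_i$. Both mixtures factor over the components of the graph, and they agree on singletons. On a component of size $k\ge2$, expand $E\prod_i\{\bar q+(q^j-\bar q)\}$. The terms of order zero agree and those of order one vanish. The two densities therefore differ by at most $C^k\delta^2$, and only if some $x_i\in W$. Their squared Hellinger distance is at most $C^k\delta^4b$ times the number of points in the component with $|Z_i-t'|\le2b$.

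Sum over the components, and average using (11) with $\varrho=1$. The squared Hellinger distance between the mixtures is at most
$$C\delta^4b\cdot nb^p\sum_{k\ge2}(Cnh^p)^{k-1}\le C\delta^4n^2b^dh^p=Cc^4.$$
Taking $c$ small gives $r_n\ge c'n^{-\beta/\kappa_3}$.

*The exponent $\kappa_2$ when $\alpha\ge1$.* In this case and the next, put $h=n^{-1/(2\alpha+p)}$ and $\sigma=ch^\alpha$. Then $\sigma=cn^{-1/\kappa_2}$ and $n\sigma^2h^p=c^2$.

Here $\sigma\le h$. Let $\zeta:\mathbb R^p\to[0,1]$ be smooth and compactly supported, with $\zeta=1$ on $[-1,1]^p$. Put
$$m^0(u)=c\sigma^\beta\chi((u-t)/\sigma),\qquad m^1(z,s)=m^0(z,s-\sigma),\qquad F^1=s+\sigma\zeta((z-t')/h)\psi(s).$$
The laws $P[s,m^0]$ and $P[F^1,m^1]$ belong to the class for small $c$, and have the same conditional distribution of $Y$ given $\mathbf X$. Their chi-square divergence is at most $C\sigma^2h^p=Cc^2/n$. Since $m^0(t)-m^1(t)=c\sigma^\beta$, we obtain $r_n\ge c'n^{-\beta/\kappa_2}$.

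*The exponent $\kappa_2$ when $\beta\ge1/2$.* Put $N=\lceil\log n\rceil$, $b=c_1\sigma/N^3$ and $a=cb^\beta$. Note that $a^2\le\sigma$. Let $\theta$ be a fair sign, and consider $P[F,m_\theta]$ with
$$F=s+\sigma S(z)\psi(s),\qquad m_\theta(u)=\theta a\,\chi((u-t)/\sigma)\cos((u_d-t_d)/b).$$
These laws belong to the class for small $c$, and $m_\theta(t)=\theta a$. We show that the mutual information between $\theta$ and the sample tends to zero. For a fair sign, this is equivalent to the total variation distance between the two mixtures tending to zero.

Let $w_i=|X_{id}-t_d|$. By the symmetry of $\psi$, the pair $(Z_i,w_i)$ is independent of $(\theta,\xi)$. The rest of the observation consists of two signs, $Y_i$ and $\operatorname{sgn}(X_{id}-t_d)$. One of them is fair. Call the other $B_i$, and let $O_i$ consist of $Z_i$, $w_i$ and the fair sign. The $O_i$ are independent of $(\theta,\xi)$. Given all these variables, the $B_i$ are independent with means $\rho_iy_i$, as follows.

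1. If $\psi'(t_d+w_i)\ne0$, then $B_i=\operatorname{sgn}(X_{id}-t_d)$, $\rho_i=\sigma\psi'(t_d+w_i)$ and $y_i=S(Z_i)$.
2. If $w_i\le2\sigma$, then $B_i=Y_i$, $\rho_i=a$ and $y_i=a^{-1}m_\theta(Z_i,X_{id}+\sigma S(Z_i))$.
3. Otherwise $\rho_i=y_i=0$.

In all cases $|y_i|\le1$. Moreover, $E(\rho_i^2\mid Z_i)\le C(\sigma^2+a^2\sigma)\le C\sigma^2$.

Represent $B_i$ as a sign $B_i^*$ with mean $y_i$, multiplied by an independent sign with mean $\rho_i$. We use the following comparison [Polyanskiy and Wu (2020), Theorem 3 and Remarks 1 and 3]. For any joint law of $\theta$ and the $B_i^*$, the information about $\theta$ in $(B_i)$ is at most that obtained by revealing each $B_i^*$ independently with probability $\rho_i^2$. We apply it conditionally on the $O_i$.

By (11), the graph of revealed points has a component of size at least $N$ with probability at most $n(Cc^2)^{N-1}$. This tends to zero for small $c$. Condition on the $O_i$ and the revealed set, and suppose that there is no such component. Given $\theta$, the components are independent.

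On one component, expand the probability $E\prod_i\{(1+B_i^*y_i)/2\}$ of a pattern of signs. The total variation distance between $\theta=1$ and $\theta=-1$ is at most
$$2^N\max_I\Big|E\prod_{i\in I}y_i\Big|,$$
where $I$ runs over the subsets of the component with an odd number of points of type 2.

Write the cosines as averages of exponentials. Each expectation becomes an average of terms that equal, up to a constant of modulus at most one,
$$\int\Phi(\xi)\exp\Big\{\sqrt{-1}\,\frac\sigma b\sum\pm S(Z_i)\Big\}d\xi,$$
with the sum over the points of type 2 in $I$. The integral is over at most $2^pN$ variables. The function $\Phi$ is a product of at most $(2^p+1)N$ factors. Each is $S(Z_i)$, or $\chi(\text{const}+S(Z_i))$, or the density of some $\xi_\iota$.

Let $\partial=\sum_\iota\partial/\partial\xi_\iota$. Since $\partial S(Z_i)=1$, this operator multiplies the exponential by $\sqrt{-1}\,\sigma/b$ times an odd integer. Integrate by parts $N$ times; there are no boundary terms. Leibniz's rule and the derivative bound for $\chi$ give $\int|\partial^N\Phi|\le(CN^3)^N$. Each expectation is therefore at most $(CN^3b/\sigma)^N=(Cc_1)^N$.

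There are at most $n$ components, so the total variation distance is at most $n(2Cc_1)^N$. This tends to zero for small $c_1$. Hence the information tends to zero, and $r_n\ge c'a\ge c''n^{-\beta/\kappa_2}(\log n)^{-3\beta}$. □

**Proof of Theorem 4.4** Put $s_n=(nb^d)^{-1/2}$. The choices in the theorem give $e_n/b\to0$, $b^\beta+h_0^{2\alpha}=o(s_n)$ and $\epsilon_0\log n\to0$. They also give $s_n=o(b^{|\nu|})$ for $|\nu|<\beta$.

By Lemma 6.2, $\widehat A_{\mu\nu}-A_{\mu\nu}=o_P(s_n)$ for $\nu\ne0$, while the error for $\nu=0$ is $O_P(s_n)$. By (9), the matrix $(b^{-|\nu|}\widehat A_{\mu\nu})$ tends to the identity in probability. Also $V-\widehat Ac^*=O_P(s_n)$. Thus, with probability tending to one, $\widehat A^{-1}V$ satisfies the constraint $|c|\leq2L$ and equals $\widehat c$. Consequently,
$$\widetilde m_n(t)-m(t)=(V-\widehat Ac^*)_0+o_P(s_n).$$

The quantity $V_0-\widehat A_{00}m(t)$ is the average of $\{Y_i-m(t)\}w_0(\mathbf X_i)$ over the main sample. Given block 0, its mean is $\sum_{\nu\ne0}A_{0\nu}c^*_\nu+O(b^\beta)$. So $(V-\widehat Ac^*)_0$ equals this average, centred, plus $o_P(s_n)$.

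In the centred average, replace $w_0$ by $w_0^0$ and $m(t)$ by $m(R(\mathbf X_i))$. By (9) and the continuity of $m$, the change has variance $o(s_n^2)$. What remains is the average of
$$\{Y_i-m(R(\mathbf X_i))\}\,b^{-d}K_0\{(R(\mathbf X_i)-t)/b\}$$
over $n\{1-o(1)\}$ independent observations. These terms have mean zero. Since $R(\mathbf X_i)$ is uniform, their variance is $b^{-d}\{v(t)\int K_0^2+o(1)\}$ and their third absolute moment is $O(b^{-2d})$. Lyapunov's theorem completes the proof. □
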